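\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Cm}{C^-\setminus\{0\}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Minty variational principles in set-optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
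\maketitle

\begin{abstract}
A solution of the Minty variational inequality is known to be a minimizer of a convex, lower semicontinuous set-valued function if finitely many scalarizations suffice to verify the inequality. We prove this implication for arbitrarily many scalarizations, which need only be quasiconvex, provided that they depend quasianalytically on the dual variable. It fails in every Denjoy--Carleman class that is not quasianalytic. For convex functions it also holds if each segment carries one polyhedral value, and in finite dimension no other set can replace a polyhedron. In vector optimization we obtain the Minty principle for efficient solutions under every closed convex cone in finite dimension, and we characterize the cones in locally convex spaces for which it holds.
\end{abstract}

\section{Introduction}

The question whether a Minty variational inequality detects efficient solutions goes back to Giannessi \cite{Gian}. For the Pareto cone it was answered in \cite{Gian,YYT} under convexity and pseudoconvexity assumptions. Crespi and Schrage \cite{CS} carried it over to set-optimization in the sense of \cite{HL}. By \cite[Theorem 3.22]{CS}, each minimizer of a convex set-valued function solves a scalarized Minty inequality. The converse holds under lower semicontinuity if the inequality can be verified with a \emph{finite} set $M^*$ of functionals. For vector-valued functions this yields a Minty principle under \emph{polyhedral} ordering cones \cite[Theorem 4.10]{CS}.

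Later work has relaxed other parts of these statements. In \cite{CHS}, convexity gives way to generalized convexity of the scalarizations. General cones are admitted in \cite{CGR08,CGR10,CRS}, but for different solution concepts, such as weak or ideal efficiency. As far as we know, all Minty principles for minimizers retain the finite set $M^*$. This assumption cannot simply be deleted, see \cite[Example 3.23]{CS} and the example in $\ell^\infty$ in \cite[Example 3.14]{CSw}. Following the latter example, Crespi and Schrage ask whether other assumptions make the Minty inequality equivalent to minimality.

We give three answers, each with a converse. The first, Theorem \ref{thm:main}, contains the sufficiency part of \cite[Theorem 3.22]{CS}. It replaces convexity by quasiconvexity, and finiteness of $M^*$ by quasianalytic dependence on $z^*$; among the Denjoy--Carleman classes, exactly the quasianalytic ones are admissible. The second, Theorem \ref{thm:poly}, restricts only one value of the function on each segment; in finite dimension, exactly the polyhedra are admissible. The third concerns vector-valued functions. In finite dimension no condition on the cone is needed (Theorem \ref{thm:findim}), and in general the admissible cones are exactly those with a property of Dini type (Theorem \ref{thm:dini}).

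Section 2 fixes the setting and provides two lemmas on quasianalytic functions. The set-valued results are proved in Section 3, and Section 4 treats vector optimization.

\section{Preliminaries}

\subsection{Set-valued functions}

We use the setting of \cite{CS}. Let $X$ be a real linear space, $Z$ a locally convex Hausdorff space and $C\subsetneq Z$ a closed convex cone with negative dual cone $C^-=\{z^*\in Z^*\mid z^*\le 0\text{ on }C\}$. We write $z\le y$ for $y-z\in C$, and put
\[
\G(Z,C)=\{A\subseteq Z\mid A=\cl\co(A+C)\}.
\]
Throughout, $f:X\to\G(Z,C)$ is a function and $x_0$ belongs to $\dom f=\{x\mid f(x)\ne\emptyset\}$. The point $x_0$ is a \emph{minimizer} if no $x$ satisfies $f(x)\supsetneq f(x_0)$. The scalarizations of $f$ are
\[
\vp_{f,z^*}(x)=\inf\{-z^*(z)\mid z\in f(x)\},\qquad z^*\in\Cm .
\]
By separation, $f(x)\supseteq f(y)$ holds if and only if $\vp_{f,z^*}(x)\le\vp_{f,z^*}(y)$ for all $z^*\in\Cm$. The function $f$ is convex, that is, has a convex graph, if and only if all its scalarizations are convex. When $x\in\dom f$ is fixed, we abbreviate
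\[
x_t=x_0+t(x-x_0),\qquad \vp_{z^*}(t)=\vp_{f,z^*}(x_t),\qquad t\in[0,1].
\]
An extended real-valued function $\vp$ on $[0,1]$ is \emph{quasiconvex} if $\vp(t)\le\max\{\vp(r),\vp(s)\}$ whenever $r<t<s$. We call it \emph{semistrictly quasiconvex} if, in addition, this inequality is strict whenever $\vp(r)\neq\vp(s)$.

\begin{definition}
Let $\emptyset\ne M^*\subseteq\Cm$. We say that $f$ satisfies {\rm (QC)} on $M^*$ if, for all $x\in\dom f$ and $z^*\in M^*$, the function $\vp_{z^*}$ is quasiconvex and
\[
\forall\tau\in[0,1):\quad \vp_{z^*}(\tau)\le\liminf_{t\downarrow\tau}\vp_{z^*}(t).
\]
\end{definition}

\begin{remark}\label{rem:convex}
Let $f$ be convex and $x\in\dom f$. Then each $\vp_{z^*}$ is semistrictly quasiconvex. On $(0,1)$ it is either identically $-\infty$, or real-valued and continuous. So for convex $f$, (QC) only asks that $\vp_{z^*}$ be lower semicontinuous (l.s.c.) at $0$ for $z^*\in M^*$, as in \cite[Theorem 3.22]{CS}.
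\end{remark}

\subsection{Directional derivatives and the Minty inequality}

If $\vp(x)\in\R$, the lower Dini derivative of $\vp$ at $x$ in direction $u$ is
\[
\vp^\downarrow(x,u)=\liminf_{t\downarrow0}\tfrac1t\big(\vp(x+tu)-\vp(x)\big).
\]

\begin{definition}
The point $x_0$ solves the Minty inequality on $M^*$ if, for all $x\in\dom f$,
\begin{equation}\label{eq:mvi}
f(x)\ne f(x_0)\ \Rightarrow\ \exists z^*\in M^*:\ \vp_{f,z^*}(x)\ne-\infty\ \wedge\ \vp^\downarrow_{f,z^*}(x,x_0-x)<0 .
\end{equation}
For $M^*=\Cm$ this condition is denoted by $(mvi_M)$.
\end{definition}

For convex $f$ these are the inequalities of \cite{CS}, which hold automatically outside $\dom f$ under the conventions used there. Our sufficiency proofs need only the following consequence of \eqref{eq:mvi}: for all $x\in\dom f$ and $t\in(0,1]$ with $x_t\in\dom f$,
\begin{equation}\label{eq:W}
f(x_t)\ne f(x_0)\ \Rightarrow\ \exists z^*\in M^*,\ \exists r\in[0,t):\ \vp_{z^*}(r)<\vp_{z^*}(t).
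\end{equation}
Necessity of the Minty inequality is known, compare \cite{CHS,CS}. We record it for later use.

\begin{proposition}\label{prop:nec}
Assume that, for all $x\in\dom f$ and $z^*\in\Cm$,
\begin{equation}\label{eq:pc}
\vp_{f,z^*}(x_0)<\vp_{f,z^*}(x)\ \Rightarrow\ \vp^\downarrow_{f,z^*}(x,x_0-x)<0,
\end{equation}
as is the case for convex or pseudoconvex scalarizations. If $x_0$ is a minimizer, then it solves $(mvi_M)$.
\end{proposition}
\begin{proof}
If $f(x)\neq f(x_0)$, then $f(x)\not\supseteq f(x_0)$, so the premise of \eqref{eq:pc} holds for some $z^*$.
\end{proof}

\subsection{Quasianalytic classes}

A \emph{weight} is a sequence $\mu=(\mu_j)_{j\ge0}$ of positive numbers such that $\mu_0=1$ and $\mu_{j+1}/\mu_j$ is nondecreasing. Then $\mu_i\mu_j\le\mu_{i+j}$. For an open set $U\subseteq\R^k$ and $R>0$, let $E_\mu(U,R)$ be the Banach space of all $h\in C^\infty(U)$ with
\[
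\|h\|_{U,R}=\sup_{p\in U,\ \alpha\in\N^k}\frac{|\partial^\alpha h(p)|}{R^{|\alpha|}\,\alpha!\,\mu_{|\alpha|}}<\infty .
\]
The weight is \emph{quasianalytic} if $\sum_{j\ge1}\mu_{j-1}/(j\mu_j)=\infty$. The basic example is $\mu\equiv1$, which describes real analytic functions.

Let $\Q(U)$ consist of the $h\in C^\infty(U)$ for which there is an $i$ such that an estimate $|\partial^\alpha h|\le KR^{|\alpha|}\alpha!\,\mu_{|\alpha|+i}$ holds on each compact subset of $U$. This is an algebra, it is closed under differentiation, and it contains every $E_\mu(U,R)$. Write $V(F)$ for the zero set of $F\in\Q(U)$. We use two results of Bierstone and Milman \cite[Sections 4 and 6]{BM}, valid for quasianalytic $\mu$ and $p_0\in U$.
\begin{itemize}
\item[(N)] Every decreasing sequence $V(F_1)\supseteq V(F_2)\supseteq\cdots$ with $F_i\in\Q(U)$ stabilizes in a neighborhood of $p_0$.
\item[(L)] If $F\in\Q(U)$ and $F(p_0)=0$, then there are $K>0$ and an integer $N\ge1$ with $\dist(p,V(F))^N\le K|F(p)|$ for all $p$ near $p_0$.
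\end{itemize}

Call a family $(g_j)_{j\ge1}$ of real sequences a \emph{chain} if, for each $j$, we have $g_j(n)\neq0$ for large $n$ and $g_j(n)/g_{j+1}(n)\to0$ as $n\to\infty$. For analytic functions, the next lemma is immediate from Noetherianity of the ring of germs. In general it is closely related to the resolution of ideals that are not finitely generated \cite[Theorem 3.1]{BMV}. We derive it from (N) and (L).

\begin{lemma}\label{lem:chain}
Let $\mu$ be quasianalytic, $p_n\to p_0\in U$ and $h_1,h_2,\ldots\in\Q(U)$. Then the sequences $g_j(n)=h_j(p_n)$ do not form a chain.
\end{lemma}
\begin{proof}
Keep $p_0$ fixed. Say that $F\in\Q(U)$ \emph{carries} a chain $(g_j)$ if there are an integer $m$, points $p_n\in V(F)$ tending to $p_0$, vectors $c_n\in\R^m$ and $H_j\in\Q(U)^m$ such that, for each $j$,
\[
g_j(n)=\langle H_j(p_n),c_n\rangle\quad\text{for large }n.
\]
Suppose $F$ carries a chain. We construct $G\in\Q(U)$, also carrying a chain, such that $V(G)\subseteq V(F)$ and the two sets differ in every neighborhood of $p_0$. If the lemma were false, $F=0$ would carry a chain, and iteration would contradict (N).

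Consider the matrix with rows $H_1,H_2,\ldots$. Let $r$ be the largest order of a minor which is nonzero at $p_n$ for infinitely many $n$; then $1\le r\le m$. Fix such a minor $\Delta$, with rows $j_1<\dots<j_r=J$, and pass to a subsequence on which $\Delta(p_n)\ne0$. For fixed $j$, the finitely many minors of order $r+1$ in the rows $j_1,\dots,j_r,j$ vanish at $p_n$ for large $n$. Cramer's rule therefore provides $a_{j,l}\in\Q(U)$ with
$\Delta(p_n)H_j(p_n)=\sum_{l=1}^r a_{j,l}(p_n)H_{j_l}(p_n)$ for large $n$. Setting $b_{l,n}=g_{j_l}(n)/\Delta(p_n)$, we get
\begin{equation}\label{eq:cramer}
g_j(n)=\sum_{l=1}^r a_{j,l}(p_n)\,b_{l,n}\ \text{ for large }n,\qquad \Delta(p_n)\,b_{l,n}=O(g_J(n)).
\end{equation}
If $\Delta(p_0)\ne0$, this gives $g_{J+1}=O(g_J)$, which is impossible. Hence $G=F^2+\Delta^2$ vanishes at $p_0$. Moreover, $V(G)\subseteq V(F)$ and $p_n\in V(F)\setminus V(G)$.

For large $n$, let $q_n$ be a point of $V(G)$ nearest to $p_n$. Then $q_n\to p_0$, and (L) yields $|p_n-q_n|^N\le K\Delta(p_n)^2=O(\Delta(p_n))$. Put
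\[
\tilde g_j(n)=\sum_{l=1}^r\sum_{|\alpha|<N}\partial^\alpha a_{j,l}(q_n)\cdot\frac{(p_n-q_n)^\alpha\, b_{l,n}}{\alpha!}.
\]
By Taylor's formula and \eqref{eq:cramer}, $g_j-\tilde g_j=O(g_J)$. Thus $\tilde g_j(n)/g_j(n)\to1$ for $j>J$, and $(\tilde g_j)_{j>J}$ is a chain. It is carried by $G$, because $\partial^\alpha a_{j,l}\in\Q(U)$ and the fractions do not depend on $j$.
\end{proof}

\begin{lemma}\label{lem:peak}
Let $\mu$ be quasianalytic, $(u_j)$ a bounded sequence in $E_\mu(U,R)$ and $(p_n)$ a sequence in a compact subset of $U$. Then the following conditions cannot both hold:
\begin{equation}\label{eq:peak}
\forall n:\ \lim_{j\to\infty}u_j(p_n)=0;\qquad\qquad \forall j<n:\ |u_j(p_n)|<|u_n(p_n)|.
\end{equation}
\end{lemma}
\begin{proof}
Assume \eqref{eq:peak}. It is inherited by subsequences of $(u_n,p_n)$. So we may assume that $p_n\to p_0$ and that all $p_n$ lie in an open ball $W$ around $p_0$ with $\cl W\subseteq U$. By the Arzel\`a--Ascoli theorem, we may also assume that $u_j$ converges to some $u$ uniformly on $W$, together with each derivative. In $\|u_j-u\|_{W,2R}$, the terms with $|\alpha|\ge N$ are at most $2^{1-N}\sup_i\|u_i\|_{U,R}$. Hence this norm tends to $0$. Since $u(p_n)=0$ for all $n$, we can replace $u_j$ by $u_j-u$ and assume $\|u_j\|_{W,2R}\to0$.

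Let $E$ be the closed span of the $u_j$ in $E_\mu(W,2R)$, and let $\nu_n$ be the norm of the functional $h\mapsto h(p_n)$ on $E$. For $j<n$ we have $|u_j(p_n)|<\nu_n\|u_n\|_{W,2R}$. Thus $\nu_n>0$ for $n\geq2$ and, by density,
\begin{equation}\label{eq:weak}
\forall h\in E:\quad h(p_n)/\nu_n\to0 .
\end{equation}
Let $I\subseteq\N$ be infinite, and let $\gamma_n\ne0$ satisfy $\gamma_n/\nu_n\to0$ along $I$. The functionals $h\mapsto h(p_n)/\gamma_n$, $n\in I$, have unbounded norms. The uniform boundedness principle gives $h\in E$ and an infinite $I'\subseteq I$ along which $h(p_n)\neq0$ and $\gamma_n/h(p_n)\to0$. By \eqref{eq:weak}, this step can be repeated with $I'$ and the numbers $h(p_n)$.

Starting from $\gamma_n=\nu_n/n$, we obtain $h_1,h_2,\ldots\in E\subseteq\Q(W)$ and a decreasing sequence of infinite index sets. Along a diagonal subsequence the $h_j(p_n)$ form a chain, contrary to Lemma \ref{lem:chain}.
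\end{proof}

\section{Main Results}

We begin with the condition that replaces finiteness of $M^*$. It concerns the dependence of the scalarizations on $z^*$ and requires no smoothness in $x$.

\begin{definition}\label{def:class}
The function $f$ is of \emph{dual class $\mu$} on $M^*$ if the following holds for all $x\in\dom f$ and $\tau\in[0,1)$. There are $\delta\in(0,1-\tau]$, a compact subset $P$ of an open set $U$ in some $\R^k$, a number $R>0$ and a bounded family $(h_t)_{\tau<t\le\tau+\delta}$ in $E_\mu(U,R)$ such that each $z^*\in M^*$ with $\vp_{z^*}(\tau)\in\R$ admits $p\in P$ and $\lambda>0$ with
\[
\forall t\in(\tau,\tau+\delta]:\quad \vp_{z^*}(t)-\vp_{z^*}(\tau)=\lambda\,h_t(p).
\]
\end{definition}

\begin{proposition}\label{prop:class}
Let $f$ satisfy {\rm (QC)} on $M^*$. In each of the following cases, $f$ is of dual class $\mu\equiv1$ on $M^*$.
\begin{enumerate}[(a)]
\item $M^*$ is finite.
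\item For each $x\in\dom f$, the functions $\vp_{z^*}$, $z^*\in M^*$, are real-valued and span a space of finite dimension.
\item $Z=\R^k$ and $f(x)=\psi(x)+\Sigma(x)^{1/2}\mathbb B+C$ on $\dom f$. Here $\mathbb B$ is the Euclidean unit ball, $\Sigma(x)$ is positive definite, and $\psi,\Sigma$ are continuous along the segments starting at $x_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $x$ and $\tau$. In case (a), let $\vp_1,\dots,\vp_k$ be those $\vp_{z^*}$ which are finite at $\tau$. In case (b), choose a finite spanning family $\vp_1,\dots,\vp_k$ among the $\vp_{z^*}$. By (QC), these functions are bounded on some interval $[\tau,\tau+\delta]$. Take $h_t(p)=\sum_ip_i(\vp_i(t)-\vp_i(\tau))$, the closed unit ball as $P$, and a larger ball as $U$.

In case (c), $\vp_y(t)=-y^T\psi(x_t)-(y^T\Sigma(x_t)y)^{1/2}$ for $y\in\Cm$. The right-hand side is holomorphic in $y$ and bounded, uniformly in $t$, on a fixed complex neighborhood of the real unit sphere $P$. Cauchy's estimates and positive homogeneity in $y$ give the claim.
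\end{proof}

The proofs of \cite[Theorem 3.22]{CS} and \cite[Theorem 3.1]{CRS} amount to finding an initial part of a segment on which all relevant scalarizations decrease. The next lemma describes what happens if there is none.

\begin{lemma}\label{lem:red}
Assume {\rm (QC)} and \eqref{eq:W} on $M^*$, and let $f(x)\supsetneq f(x_0)$. Then there are $\tau\in[0,1)$ with $f(x_\tau)=f(x_0)$, a strictly decreasing sequence $r_n\to\tau$ in $(\tau,1)$, and $z_n^*\in M^*$ such that
\begin{equation}\label{eq:red}
\forall j<n:\quad \vp_{z_n^*}(r_n)<\vp_{z_n^*}(r_j)\le\vp_{z_n^*}(\tau).
\end{equation}
Moreover, $\vp_{z_n^*}(\tau)\in\R$ for all $n$, and $\vp_{z^*}(r_j)\to\vp_{z^*}(\tau)$ for all $z^*\in M^*$.
\end{lemma}
\begin{proof}
For $z^*\in M^*$, quasiconvexity gives $\vp_{z^*}\le\vp_{z^*}(0)<+\infty$ on $[0,1]$. In particular, the segment lies in $\dom f$. Let $T=\{t\in[0,1]\mid f(x_t)\ne f(x_0)\}$, so that $1\in T$. For $t\in T$, condition \eqref{eq:W} provides $z^*\in M^*$ and $r<t$ with $\vp_{z^*}(r)<\vp_{z^*}(t)\le\vp_{z^*}(0)$. Then $r\in T$ and $\vp_{z^*}(0)\in\R$. By quasiconvexity, $\vp_{z^*}(s)\ge\vp_{z^*}(t)>\vp_{z^*}(r)$ for all $s\ge t$.

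Hence $T$ has no least element, and $\tau=\inf T$ does not belong to $T$. Put $r_0=1$. Inductively, choose $t_n\in T$ with $t_n<\min\{r_{n-1},\tau+1/n\}$, and let $r_n,z_n^*$ correspond to $t_n$ as above. This proves \eqref{eq:red}. The limit relation follows from $\vp_{z^*}\le\vp_{z^*}(0)=\vp_{z^*}(\tau)$ and the semicontinuity in (QC).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu$ be a weight and $\emptyset\neq M^*\subseteq\Cm$.
\begin{enumerate}[(a)]
\item Let $\mu$ be quasianalytic, and let $f$ satisfy {\rm (QC)} and be of dual class $\mu$ on $M^*$. If $x_0$ solves the Minty inequality \eqref{eq:mvi} on $M^*$, or merely satisfies \eqref{eq:W}, then $x_0$ is a minimizer of $f$.
\item Let $\mu$ not be quasianalytic, let $Z=\R^k$, and let $M^*$ meet infinitely many rays. Then there is a convex $f:\R\to\G(Z,C)$ with domain $[0,1]$, with scalarizations real-valued and continuous there, and of dual class $\mu$ on $\Cm$, such that $x_0=0$ solves \eqref{eq:mvi} on $M^*$ but is not a minimizer.
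\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose $f(x)\supsetneq f(x_0)$, and take $\tau,r_n,z_n^*$ from Lemma \ref{lem:red}. Apply Definition \ref{def:class} at $\tau$ and discard the finitely many $n$ with $r_n>\tau+\delta$. Let $p_n\in P$ and $\lambda_n>0$ correspond to $z_n^*$, and put $u_j=h_{r_j}$. Then
\[
\lambda_nu_j(p_n)=\vp_{z_n^*}(r_j)-\vp_{z_n^*}(\tau).
\]
By Lemma \ref{lem:red}, $u_j(p_n)\to0$ as $j\to\infty$, and $u_n(p_n)<u_j(p_n)\le0$ for $j<n$. This contradicts Lemma \ref{lem:peak}.

(b) Choose distinct unit vectors $y_n$, $n\ge1$, on rays meeting $M^*$, converging to a vector different from all of them. They have pairwise disjoint neighborhoods. We first construct $b_n\in E_\mu(\R^k,1)$, supported in these neighborhoods, with $b_n\ge0$ and $b_n(y_n)>0$.

By \cite[Theorem 1.3.5]{Hor}, for a summable sequence $a_0\ge a_1\ge\dots>0$ there is a smooth $u\ge0$ on $\R$, with integral $1$ and support in $[0,\sum a_j]$, such that $|u^{(j)}|\le2^j/(a_0\cdots a_j)$. Take $a_0=\eta$ and $a_j=\min\{\eta,2\mu_{j-1}/(j\mu_j)\}$. Then $|u^{(j)}|\le K_\eta\, j!\,\mu_j$ for all $j$, and $\sum a_j\to0$ as $\eta\downarrow0$. Translates of tensor products of such functions serve as $b_n$.

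Choose $\eps_n>0$ so small that $\eps_n\|b_n\|_{\R^k,1}\le2^{-n}$ and that
\[
y\mapsto|y|\big(2^{-n}+\gamma\,\eps_nb_n(y/|y|)\big),
\]
extended by $0$ at the origin, is convex for all $\gamma\in[0,1]$. This is possible because, at a unit vector $y$, the Hessian of $|\cdot|$ is the orthogonal projection onto $y^\perp$, while the Hessian of the positively homogeneous perturbation annihilates $y$ and is bounded on the sphere. As in \cite[Example 3.23]{CS}, we use the functions $g_n(t)=\min\{nt,1-t\}$. For $t\in[0,1]$,
\[
\sigma_t(y)=|y|\Big(1+\sum_{n\ge1}\eps_ng_n(t)\,b_n(y/|y|)\Big)
\]
is finite and sublinear. It is therefore the support function of a compact convex set $D(t)$. Put $f(t)=D(t)+C$ on $[0,1]$ and $f(t)=\emptyset$ elsewhere.

For $y\in\Cm$ we have $\vp_{f,y}(t)=-\sigma_t(y)$. At most one term of the series is nonzero, so this function is convex and continuous in $t$. The bound on $\eps_n\|b_n\|_{\R^k,1}$ shows that $f$ is of dual class $\mu$, with $P$ the unit sphere. Clearly $f(0)=f(1)\subsetneq f(1/2)$. Finally, if $t\in(0,1)$ and $1/(n+1)<t$, then
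$\vp^\downarrow_{f,y_n}(t,-t)=-t\,\eps_nb_n(y_n)<0$. Hence \eqref{eq:mvi} holds on $M^*$.
\end{proof}

By Remark \ref{rem:convex} and Proposition \ref{prop:class}(a), the sufficiency part of \cite[Theorem 3.22]{CS} is a special case of (a). Part (b) also shows that, in $\R^k$, no condition on $M^*$ alone can go beyond finitely many rays. Together with Proposition \ref{prop:nec}, part (a) gives a characterization in which no subset of the dual cone has to be selected.

\begin{corollary}\label{cor:equiv}
Let $f$ satisfy \eqref{eq:pc}. Assume that, on $\Cm$, it satisfies {\rm (QC)} and is of dual class $\mu$ for a quasianalytic $\mu$. Then $x_0$ is a minimizer if and only if it solves $(mvi_M)$.
\end{corollary}

Support functions of polyhedra are in general not smooth, and the facet normals of $f(x)$ may vary with $x$. This case needs a separate argument. By a \emph{polyhedron} we mean an intersection of finitely many closed half spaces.

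\begin{theorem}\label{thm:poly}
\begin{enumerate}[(a)]
\item Let $x_0$ solve $(mvi_M)$ and let $x\in\dom f$. Assume that all $\vp_{z^*}$ are semistrictly quasiconvex and l.s.c. at $0$. If $f(x_s)$ is a polyhedron for a single $s\in(0,1)$, then $f(x)\supsetneq f(x_0)$ is impossible.
\item Let $Z=\R^k$ and let $B\in\G(Z,C)$ be nonempty and not a polyhedron. Then there is a convex $f:\R\to\G(Z,C)$ with domain $[0,1]$ and $f(1/2)=B$, with all scalarizations l.s.c. at $0$, such that $x_0=0$ solves $(mvi_M)$ and $f(t)\supsetneq f(0)$ for all $t\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose $f(x)\supsetneq f(x_0)$. Then $\vp_{z^*}\le\vp_{z^*}(0)$ for all $z^*$, and $\vp_{z^*}(1)<\vp_{z^*}(0)$ for some $z^*$. By semistrictness, $f(x_t)\supsetneq f(x_0)$ for all $t\in(0,1]$.

Write $f(x_s)=\bigcap_{i=1}^m\{z\mid z_i^*(z)\le\beta_i\}$ with $z_i^*\ne0$. This set is nonempty and stable under addition of $C$, so $z_i^*\in C^-$. Put $\vp_i=\vp_{z_i^*}$. We claim that $\vp_i(r)\ge\vp_i(s)$ for all small $r\ge0$. If $\vp_i(s)<\vp_i(0)$, this follows from lower semicontinuity. Otherwise $\vp_i$ attains its maximum at $s$. If then $\vp_i(r)<\vp_i(s)$ for some $r<s$, quasiconvexity forces $\vp_i(1)=\vp_i(s)$, which violates semistrictness. The claim follows.

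Since $\vp_i(s)\ge-\beta_i$, there is $\eps\in(0,s)$ with $f(x_r)\subseteq f(x_s)$ for all $r\le\eps$. Thus every $z^*\in\Cm$ and every $r<\eps$ satisfy
\[
\vp_{z^*}(\eps)\le\max\{\vp_{z^*}(r),\vp_{z^*}(s)\}=\vp_{z^*}(r).
\]
This contradicts \eqref{eq:W} at $t=\eps$.

(b) After a translation, $0$ lies in the relative interior of $B$. Let $Y$ be the span of $B$; it contains $C$. Put $K=\cl\cone(B\times\{1\})\subseteq Y\times\R$, and denote the last coordinate by $\lambda$. Then $B=\{z\mid(z,1)\in K\}$, $C\times\{0\}\subseteq K$, and $o=(0,1)$ is an interior point of $K$. We first find $e\in K$ and $q_n\in K$ with
\begin{equation}\label{eq:qn}
q_n\to e,\qquad \lambda(q_n)>0,\qquad q_n-se\notin K\ \text{ for all }s>0 .
\end{equation}
Let $L=K\cap-K$. Since $K=L+(K\cap L^\perp)$ is not polyhedral, the pointed closed cone $K\cap L^\perp$ has infinitely many extreme rays. Choose unit vectors $q_n$ on distinct extreme rays, converging to a vector $e$ different from all of them. Then $-e\notin K$, and extremality gives the last condition in \eqref{eq:qn}.

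If $\lambda(e)>0$, we only have to drop finitely many terms. If $\lambda(e)=0$, fix $n$ and let $\theta_\eta=\max\{s\ge0\mid q_n+\eta o-se\in K\}$ for $\eta>0$. The maximum exists as $K$ is closed and $-e\notin K$. Closedness and the last condition in \eqref{eq:qn} show that $\theta_\eta\to0$ as $\eta\downarrow0$. Replacing $q_n$ by $q_n+\eta o-\theta_\eta e$, with $\eta+\theta_\eta<1/n$, we obtain \eqref{eq:qn}.

Multiply $e$ and all $q_n$ by a small positive number, so that $e=(a,\alpha)$ satisfies $o-e\in K$ and $0\le\alpha<1/2$. For $t\in[0,1]$ define
\[
f(t)=\{z\in Y\mid (z,1)+(1-2t)e\in K,\quad (z,1)-e+2t\,o\in K\},
\]
and let $f(t)=\emptyset$ otherwise. The graph of $f$ is closed and convex, and the values lie in $\G(Z,C)$. Put $A=\{z\mid(z,1)-e\in K\}=a+(1-\alpha)B$. From $e,\,o,\,o-e\in K$ we get
\[
f(1/2)=B,\qquad f(0)=f(1)=A\subseteq f(t)\subseteq a+(1-\alpha+2t)B .
\]
By the last inclusion, all scalarizations are l.s.c. at $0$.

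Let $t\in(0,1)$ and $0<r<\min\{t,1/2\}$. Put $\nu_n=(1+(1-2r)\alpha)/\lambda(q_n)$, so that $\nu_n\ge2$ for large $n$. Define $z_n$ by $(z_n,1)=\nu_nq_n-(1-2r)e$. The first constraint of $f(r)$ holds at $z_n$. For large $n$ so does the second, because $o$ is interior to $K$ and
\[
(z_n,1)-e+2r\,o=(\nu_n-2+2r)q_n+\big[(2-2r)(q_n-e)+2r\,o\big].
\]
On the other hand, $(z_n,1)+(1-2t)e=\nu_nq_n-2(t-r)e\notin K$. Hence $f(r)\not\subseteq f(t)$, and some $z^*\in\Cm$ satisfies
\[
\vp_{f,z^*}(r)<\vp_{f,z^*}(t)\le\vp_{f,z^*}(0)=\vp_{f,z^*}(1).
\]
Convexity now gives $\vp^\downarrow_{f,z^*}(t,-t)<0$, and also $\vp_{f,z^*}<\vp_{f,z^*}(0)$ on $(0,1)$. This proves both assertions.
\end{proof}

\begin{corollary}
Let $f$ be convex with polyhedral values, and let $\vp_{z^*}$ be l.s.c. at $0$ for all $x\in\dom f$ and $z^*\in\Cm$. Then $x_0$ is a minimizer if and only if it solves $(mvi_M)$.
\end{corollary}
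\begin{proof}
Combine Remark \ref{rem:convex}, Proposition \ref{prop:nec} and Theorem \ref{thm:poly}(a).
\end{proof}

The generalized convexity and semicontinuity assumptions cannot be omitted.

\begin{example}
In each case below, $\dom f=[0,1]$ and $x_0=0$ solves $(mvi_M)$, although $f(1)\supsetneq f(0)$.
\begin{enumerate}[(a)]
\item Let $C=\R^2_+$ and $f=\psi+C$, where $\psi$ linearly interpolates the values $(0,0)$, $(1,-2)$, $(-1,-1)$ at $0$, $1/2$, $1$. One component increases on each half of the interval. In Theorem \ref{thm:main}(a), only quasiconvexity is missing.
\item Let $C=\R_+$, $f(0)=[2,\infty)$ and $f(t)=[t,\infty)$ for $t>0$. Only lower semicontinuity at $0$ is missing.
\item Let $C=\{0\}\subseteq\R^2$ and $f(t)=\co\{(0,0),(t,t^2)\}$. The scalarizations $-\max\{0,y_1t+y_2t^2\}$ are continuous and quasiconvex, and $y=(3t/2,-1)$ gives $\vp^\downarrow_{f,y}(t,-t)=-t^2/2$. So Theorem \ref{thm:poly}(a), unlike Theorem \ref{thm:main}(a), needs semistrictness.
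\end{enumerate}
\end{example}

\section{Application to vector optimization}

Let $S\subseteq X$ be star-shaped at $x_0$ and $\psi:S\to Z$. Put $f(x)=\psi(x)+C$ on $S$ and $f(x)=\emptyset$ elsewhere. The scalarizations are the functions $\ell\circ\psi$ with $0\ne\ell\in C^+=-C^-$, and the minimizers of $f$ are the efficient solutions for $\psi$. The function $\psi$ is $C$--convex if $f$ is convex. In that case $(mvi_M)$ is equivalent to the set-valued inequality $(MVI_M)$ of \cite{CS}, by \cite[Corollary 4.7]{CS}, so the results below apply to that inequality as well.

We call $\psi$ \emph{radially $C$--quasiconvex} if $\{t\in[0,1]\mid\psi(x_t)\le z\}$ is convex for all $x\in S$ and $z\in Z$. This is weaker than quasiconvexity of all $\vp_{z^*}$. The next theorem covers every closed convex cone $C\subsetneq\R^k$, as well as the polyhedral cones of \cite[Theorem 4.10]{CS}.

\begin{theorem}\label{thm:findim}
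Let the span of $C^-$ have finite dimension. Let $\psi$ be radially $C$--quasiconvex, and let $t\mapsto\ell(\psi(x_t))$ be l.s.c. from the right on $[0,1)$ for all $x\in S$ and $\ell\in C^+$. If $x_0$ solves $(mvi_M)$, then it is efficient. Under \eqref{eq:pc}, in particular for $C$--convex $\psi$, the converse holds too.
\end{theorem}
\begin{proof}
The subspace $C\cap-C$ is the common kernel of the elements of $C^-$. Factoring it out, we may assume that $Z$ has finite dimension and $C$ is pointed. Suppose $\psi(x)\le\psi(x_0)$ and $\psi(x)\ne\psi(x_0)$. By $C$--quasiconvexity, $\chi(t)=\psi(x_t)-\psi(x_0)$ lies in $-C$ for all $t\in[0,1]$.

Regard $\chi$ as a function with values in $Y=C-C$, where $C$ has nonempty interior. The positive dual cone $D\subseteq Y^*$ of $C$ is closed and pointed, hence generated by its extreme directions. Each element of $D$ extends to an element of $C^+$.

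For an extreme direction $\ell$ of $D$, the function $\ell\circ\chi$ is quasiconvex. This is a result of \cite{BBP}, and here it can be seen as follows. Let $r<t<s$. Every upper bound $z\in Y$ of $\chi(r)$ and $\chi(s)$ satisfies $\chi(t)\le z$. Since $C$ has interior points in $Y$, conic duality gives
\begin{align*}
\ell(\chi(t))&\le\inf\{\ell(z)\mid \chi(r)\le z,\ \chi(s)\le z\}\\
&=\max\{\ell_1(\chi(r))+\ell_2(\chi(s))\mid\ell_1,\ell_2\in D,\ \ell_1+\ell_2=\ell\}.
\end{align*}
By extremality of $\ell$, the maximum equals $\max\{\ell(\chi(r)),\ell(\chi(s))\}$.

Let $M^*$ consist of the negatives of the extreme directions of $D$, and consider $t\mapsto\chi(t)+C$ on $[0,1]$ with base point $0$. On $M^*$ this function satisfies (QC), and it is of dual class $\mu\equiv1$ by Proposition \ref{prop:class}(b). If $\chi(t)\ne0$, then $(mvi_M)$ yields $r<t$ with $\chi(t)\not\le\chi(r)$. Hence $\ell(\chi(r))<\ell(\chi(t))$ for some extreme direction $\ell$, and \eqref{eq:W} holds on $M^*$. By Theorem \ref{thm:main}(a), $0$ is a minimizer, contrary to $\chi(1)\in-C\setminus\{0\}$. The converse is Proposition \ref{prop:nec}.
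\end{proof}

Even on a single segment, finitely many functionals may be unable to certify an efficient solution.

\begin{example}
Order the symmetric $2\times2$ matrices by the positive semidefinite cone, and let
\[
\psi(t)=\begin{pmatrix}-\sqrt t&t\\ t&0\end{pmatrix},\qquad t\in[0,1].
\]
This function is continuous and $C$--convex. The point $0$ is efficient, since $\det\psi(t)<0$ for $t>0$. The scalarization by a positive semidefinite matrix $(y_{ij})$ has derivative $\frac12y_{11}\sqrt t-2y_{12}t$ at $t$ in direction $-t$. This vanishes if $y_{11}=0$ and is positive for small $t$ otherwise. Thus \eqref{eq:mvi} fails on every finite $M^*$, whereas $(mvi_M)$ holds and Theorem \ref{thm:findim} applies.
\end{example}

In infinite dimension the validity of the principle depends on the cone.

\begin{definition}
The cone $C$ has the \emph{Dini property} if, for every sequence $c_1\ge c_2\ge\dots\ge0$ with $\ell(c_n)\to0$ for all $\ell\in C^+$, there is an $n$ with $c_n\le\frac12c_1$.
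\end{definition}

\begin{theorem}\label{thm:dini}
For a closed convex cone $C\subsetneq Z$, the following are equivalent.
\begin{enumerate}[(a)]
\item $C$ has the Dini property.
\item For all $X$, $S$, $x_0$ and $\psi$ such that $f$ satisfies {\rm (QC)} on $\Cm$, the inequality $(mvi_M)$ implies that $x_0$ is efficient.
\item For every $C$--convex $\psi:[0,1]\to Z$ with continuous scalarizations, $(mvi_M)$ at $x_0=0$ implies that $0$ is efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Assume $(mvi_M)$ and $f(x)\supsetneq f(x_0)$. By quasiconvexity, $d(t)=\psi(x_0)-\psi(x_t)\in C$. Lemma \ref{lem:red} gives a strictly decreasing sequence $(r_n)$ in $(0,1)$ with
\begin{equation}\label{eq:dn}
\forall\ell\in C^+:\ \ell(d(r_n))\to0;\qquad\quad\forall j<n:\ d(r_n)\not\le d(r_j).
\end{equation}
Choose $\ell_0\in C^+$ with $\ell_0(d(1))=1$. After passing to a subsequence, $\eta_n=\ell_0(d(r_n))\le2^{-n-1}$.

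For each $n$ there is $\theta\in[0,1]$ with
\[
(1-\theta)\,d(r_{n+1})+\theta\, d(1)\le d(r_n);
\]
this is natural quasiconvexity in the sense of \cite{Tan}. Indeed, otherwise the segment joining $d(r_{n+1})$ and $d(1)$ could be strictly separated from $d(r_n)-C$. The separating functional $\ell\in C^+$ would satisfy $\ell(d(r_n))<\min\{\ell(d(r_{n+1})),\ell(d(1))\}$, contrary to (QC).

Applying $\ell_0$, we find $\theta\le\eta_n$, and therefore $(1-\eta_n)d(r_{n+1})\le d(r_n)$. Let $\gamma_n=\prod_{j<n}(1-\eta_j)\in[1/2,1]$. The sequence $c_n=\gamma_nd(r_n)$ is decreasing, and $\ell(c_n)\to0$ for all $\ell\in C^+$. By (a), $d(r_n)\le2c_n\le c_1=d(r_1)$ for large $n$. This contradicts \eqref{eq:dn}.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Let $(c_n)$ violate the Dini property, and choose $\ell_n\in C^+$ with $\ell_n(c_n)>\frac12\ell_n(c_1)$. As $c_n\le c_1$, we have $\ell_n(c_1)>0$ and may assume $\ell_n(c_1)=1$. Then $\ell_n(c_j)\in[1/2,1]$ for $j\le n$. Along a subsequence of $(\ell_n)$, all limits $\beta_j=\lim_n\ell_n(c_j)$ exist. They decrease to some $\beta\ge1/2$. Passing to a subsequence of $(c_j)$ and renumbering, we may assume $\sum_j(\beta_j-\beta)<1/2$.

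Define $d:[0,1]\to C$ by $d(0)=d(1)=0$,
\[
d(1/m)=\tfrac1m(c_2+\dots+c_m)\qquad(m\ge2),
\]
and linear interpolation. The slope on $[1/(m+1),1/m]$ is
\[
v_m=\sum_{j=1}^m(c_j-c_{m+1})-c_1,
\]
and $v_{m+1}-v_m=(m+1)(c_{m+1}-c_{m+2})\in C$. For $\ell\in C^+$, the Ces\`aro means $\ell(d(1/m))$ tend to $0$. Hence $\psi=-d$ is $C$--convex with continuous scalarizations. Moreover,
\[
\lim_n\ell_n(v_m)=\sum_{j=1}^m(\beta_j-\beta_{m+1})-\beta_1<0 .
\]
For $t\in(1/(m+1),1/m]$ and large $n$, it follows that $(\ell_n\circ\psi)^\downarrow(t,-t)=t\,\ell_n(v_m)<0$. So $0$ solves $(mvi_M)$. But $\psi(1/2)=-c_2/2\le\psi(0)$, and $c_2\notin-C$ because $\beta_2>0$. Thus $0$ is not efficient, and (c) fails.
\end{proof}

\begin{corollary}
The equivalent statements of Theorem \ref{thm:dini}
\begin{enumerate}[(a)]
\item hold if the span of $C^-$ has finite dimension;
\item hold if every nonzero element of $C$ is an interior point or spans an extreme ray, in particular for the second-order cone $\{(s,y)\mid\|y\|\le s\}$ over any Hilbert space;
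\item fail for the positive cone of every Banach lattice of infinite dimension.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem \ref{thm:findim}.

(b) Let $(c_n)$ be as in the Dini property. If $c_1\in-C$, then $n=1$ will do. Otherwise, if $c_1$ spans an extreme ray, then $c_n=\theta_nc_1$ with $\theta_n\to0$. If $c_1$ is an interior point, then $\{\ell\in C^+\mid\ell(c_1)=1\}$ is a weak$^*$ compact base of $C^+$. By Dini's theorem, $\ell(c_n)\to0$ uniformly on this base, so $c_n\le\frac12c_1$ for large $n$.

(c) Such a lattice contains pairwise disjoint positive unit vectors $e_1,e_2,\ldots$. Put $c_n=\sum_{j\ge n}2^{-j}e_j$. If $c_n\le\frac12c_1$, then $0\le c_n\le c_1-c_n$. As $c_n$ and $c_1-c_n$ are disjoint, this forces $c_n=0$, which is false.
\end{proof}

Part (c) shows that the failure observed for $\ell^\infty$ in \cite[Example 3.14]{CSw} occurs in every Banach lattice of infinite dimension.

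\begin{remark}
Under the convexity and semicontinuity assumptions of the respective theorems, the exact conditions for $(mvi_M)$ to imply minimality are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Prescribed datum & Exact condition & Theorem\\
\hline
dual class $\mu$ & $\mu$ is quasianalytic & \ref{thm:main}\\
one value $B\subseteq\R^k$ inside a segment & $B$ is a polyhedron & \ref{thm:poly}\\
cone $C$ of a vector problem & $C$ has the Dini property & \ref{thm:dini}\\
\hline
\end{tabular}
\end{center}
\end{remark}

\section{Conclusion}

The Minty principle for minimizers needs neither finitely many scalarizations nor a polyhedral cone. This answers the question in \cite{CSw}. Each of our three conditions is exact for the class of problems it describes, although none of them is necessary for the principle to hold for an individual function. The converse statements in Theorems \ref{thm:main} and \ref{thm:poly} are proved for $Z=\R^k$. We do not know whether Theorem \ref{thm:poly}(b) has an analogue in every Banach space.

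\end{document}
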